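\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of efficiency for subgroup treatment\\[3pt] effect estimators using multi-source data}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Data pooled from several trials or cohorts can be used to estimate treatment effects in subgroups of a target population. \citet{wang2024} proposed doubly robust estimators for this task. Their main theorem says that the estimators are asymptotically linear up to a product of nuisance errors, and non-parametrically efficient when that product is negligible. Such results are usually proved in two parts: a stochastic expansion of the estimator, and a differentiation of the estimand along submodels. We show that one short expansion does both. At the empirical measure it is the expansion of the estimator. At a tilted version of the true law it gives the pathwise derivative, and its product term is identically zero. The proof uses only the original assumptions, including just a second moment for the outcome, and it covers both internal and external target populations.
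\end{abstract}

\noindent{\it Keywords:} Double robustness; efficient influence function; multi-source data; pathwise differentiability; sample splitting; subgroup analyses.

\section{Introduction}

A single study is often too small to show how a treatment works within subgroups. Pooling studies helps, provided that the analysis is directed at a stated target population and accounts for differences in covariates between the sources \citep{dahabreh2023}. The target is called \textit{internal} if it underlies one of the pooled studies, and \textit{external} if it is represented by a separate sample of covariates.

Here, we revisit the main result of \citet{wang2024}, their Theorem 2, together with its external counterpart, their Theorem 4. These results make two claims. The first is that the estimation error equals the sample mean of a function $\Phi$, plus a product of nuisance errors, plus $o_p(n^{-1/2})$. The second is that $\Phi$ is the efficient influence function. The original proof obtains the first claim from a three-term decomposition, with an estimated normalizing constant as an extra nuisance parameter. It obtains the second from a calculation with conditional scores. Both arguments are then repeated for the external target.

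The general theory of doubly robust estimation also needs an argument for each claim. The first follows from sample splitting and a product formula for the bias \citep{chernozhukov2018,rotnitzky2021}. A compact general version is due to \citet{chernozhukov2023}, who assume a bounded conditional variance, which is not available here. For the second claim, the shortest route we know starts from a von Mises expansion and checks that its remainder has derivative zero along submodels \citep[Section 3.2]{kennedy2022}. That check involves controlling how both the outcome regression and the weights move along the submodel. In related work, \citet[proof of Proposition 1]{rotnitzky2021} use double robustness along submodels that move one nuisance function at a time. \citet{chen2026} deduce pathwise differentiability from Neyman orthogonality for general functionals, assuming among other things that the nuisance functions are differentiable along submodels.

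In this paper, we obtain both claims from one lemma. The sample splitting argument uses only a mean square bound on the empirical measure, and a tilted law satisfies the same bound. By double robustness, the estimand at the tilted law is the estimator's own formula, evaluated with the tilted weights and the \emph{untilted} regression. The pathwise derivative is therefore a special case of the expansion of the estimator, namely a case with no regression error. The ingredients are standard and are credited where they appear. Our contribution is this reduction, which we have not seen elsewhere.

\section{Subgroup effects in an internal target population}\label{sec:internal}

We observe $n$ independent copies of $O=(Y,S,A,X)$ from a fixed law $P$. Here $Y$ is the outcome, $S$ the data source, $A$ the treatment and $X$ the covariates, and $S$ and $A$ take finitely many values. Let $Y^a$ be the potential outcome under treatment $a$, and let $\widetilde X$ be a discrete subvector of $X$. We fix $a$, $s$ and a level $\widetilde x$ of positive probability, and omit them from the notation. The estimand is
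\[
\phi=\E(Y^a\mid \widetilde X=\widetilde x,\,S=s).
\]
Subgroup treatment effects are differences of two such means.

For a measure $Q$ we write $Qf=\int f\,dQ$, holding $f$ fixed if it is random. The empirical measure is $\Pn$, and $\|f\|^2=Pf^2$. The indicators of the subgroup, of its members in the target, and of its members who received $a$ are
\[
J=I(\widetilde X=\widetilde x),\qquad T=J\,I(S=s),\qquad D=J\,I(A=a).
\]
The nuisance functions and the weight are
\[
\mu=\E(Y\mid A=a,X),\quad \eta=\Pr(A=a\mid X),\quad q=\Pr(S=s\mid X),\quad w=q/\eta .
\]
A subscript $Q$, as in $\mu_Q$ or $w_Q$, means that the function is computed under the law $Q$ instead of $P$.

\subsection{Identification}

The causal assumptions are those of \citet{wang2024}. As in their derivations, they apply to every source.

\smallskip
\noindent\textit{A1. Consistency:} $Y=Y^a$ whenever $A=a$.

\noindent\textit{A2. Exchangeability over treatment:} $Y^a\indep A\mid (X,S)$.

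\noindent\textit{A3. Positivity of treatment:} $\Pr(A=a\mid X,S)>0$ almost surely.

\noindent\textit{A4. Exchangeability over sources:} $Y^a\indep S\mid X$.

\noindent\textit{A5. Positivity of participation:} each source has positive probability given $X$, almost surely.

\smallskip
By A2 and A4 we have $Y^a\indep(S,A)\mid X$, while A3 and A5 give $\eta>0$ and $PT>0$. If $Y^a$ is integrable, then A1 yields $\E(Y^a\mid X,S)=\E(Y^a\mid X,A=a)=\mu$. Hence
\begin{equation}\label{eq:id}
\phi=\phi(P),\qquad\text{where}\quad \phi(Q)=\frac{Q(T\mu_Q)}{QT}.
\end{equation}
Integrability will follow from the conditions of Theorem~\ref{thm:internal}.

\subsection{Estimation}

For a probability measure $Q$ and functions $m$ and $v$ of $X$, let
\[
F(Q,m,v)=\frac{Q\{Tm+Dv(Y-m)\}}{QT}.
\]
Let $\widehat\mu$, $\widehat\eta$ and $\widehat q$ be fitted on a separate, independent sample, and put $\widehat w=\widehat q/\widehat\eta$. With $\kappa=1/PT$, the estimator of \citet{wang2024} and their influence function are
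\[
\widehat\phi=F(\Pn,\widehat\mu,\widehat w),\qquad
\Phi=\kappa\{T(\mu-\phi)+Dw(Y-\mu)\}.
\]
We take the second formula only as a definition. Quantities that are undefined on an event of vanishing probability, such as $\{\Pn T=0\}$, may be given any value there.

With the correct weight, $F$ returns the estimand whatever regression is used. This is one half of the classical double robustness property \citep{robins1994,scharfstein1999}. Indeed, suppose that $QT>0$, $\eta_Q>0$, $w_Q$ is bounded, and $Y$ and $m$ are $Q$-integrable. Under $Q$, both $Dw_Q(Y-m)$ and $T(\mu_Q-m)$ have conditional mean $Jq_Q(\mu_Q-m)$ given $X$. Therefore
\begin{equation}\label{eq:dr}
F(Q,m,w_Q)=\phi(Q).
\end{equation}

\subsection{Asymptotic theory}

We use the standard notion of efficiency \citep[Section 25.3]{vdv2000}. For bounded $h$ with $Ph=0$, the tilted laws $dP_t=(1+th)\,dP$ form a submodel with score $h$. These scores form a dense linear subspace of the mean zero functions in $L_2(P)$. A mean zero function $\Phi\in L_2(P)$ is the \textit{efficient influence function} in the non-parametric model if, for every such $h$,
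\begin{equation}\label{eq:pd}
\phi(P_t)-\phi(P)=t\,P(\Phi h)+o(t)\qquad(t\to0).
\end{equation}
By density, \eqref{eq:pd} determines $\Phi$, so any larger family of submodels relative to which $\phi$ is pathwise differentiable gives the same $\Phi$. An estimator is \textit{non-parametrically efficient} if its error is $\Pn\Phi+o_p(n^{-1/2})$ for this $\Phi$. The name reflects the convolution theorem: the limit law of any regular estimator is $\mathcal N(0,P\Phi^2)$ convolved with some distribution \citep[Theorem 25.20]{vdv2000}.

\subsubsection{Asymptotic properties of the estimator}

The statistical assumptions are also those of \citet{wang2024}:
\begin{enumerate}
\item[(a1)] for some $\varepsilon>0$, both $\widehat\eta(X)$ and $\widehat q(X)$ lie in $[\varepsilon,1-\varepsilon]$ with probability one;
\item[(a2)] $\E(Y^2)<\infty$;
\item[(a3)] $\|\widehat\mu-\mu\|+\|\widehat\eta-\eta\|+\|\widehat q-q\|=o_p(1)$.
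\end{enumerate}
The next result is their Theorem 2, with an explicit constant. It is proved in Appendix~\ref{app:internal}.

\begin{theorem}\label{thm:internal}
Under A1--A5 and (a1)--(a3),
\[
\widehat\phi-\phi=\Pn\Phi+R_n+o_p(n^{-1/2}),\qquad
|R_n|\le\frac{\kappa}{\varepsilon}\,\|\widehat\mu-\mu\|\big(\|\widehat\eta-\eta\|+\|\widehat q-q\|\big),
\]
and $\Phi$ is the efficient influence function. Consequently, if $R_n=o_p(n^{-1/2})$, then $\sqrt n(\widehat\phi-\phi)\rightsquigarrow\mathcal N(0,P\Phi^2)$ and $\widehat\phi$ is non-parametrically efficient.
\end{theorem}

\subsubsection{One expansion for the estimator and the estimand}

The theorem rests on the following lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
Suppose that $Y,\mu\in L_2(P)$ and $w\le C$ for a constant $C$. Let $t_n\to0$ be nonzero numbers, and let $Q_n$ be probability measures, random or not, such that
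\begin{equation}\label{eq:close}
\E\big[\{(Q_n-P)f\}^2\big]\le t_n^2\,\|f\|^2\qquad\text{for each fixed } f\in L_2(P).
\end{equation}
Let $(m_n,v_n)$ be a pair of functions of $X$, chosen independently of $Q_n$, with $|v_n|\le C$ and $\|m_n-\mu\|+\|v_n-w\|=o_p(1)$. Then $P\Phi=0$ and
\[
F(Q_n,m_n,v_n)-\phi=Q_n\Phi+\kappa P\{(T-Dv_n)(m_n-\mu)\}+o_p(t_n).
\]
\end{lemma}

The two claims of Theorem~\ref{thm:internal} correspond to two substitutions in the lemma.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Claim & Measure & Scale & $(m,v)$ & Value of $F$ & Product term\\
\midrule
Expansion of $\widehat\phi$ & $\Pn$ & $n^{-1/2}$ & $(\widehat\mu,\widehat w)$ & $\widehat\phi$ & $R_n$\\
Derivative \eqref{eq:pd} & $P_t$ & $t$ & $(\mu,w_{P_t})$ & $\phi(P_t)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, \eqref{eq:dr} allows us to keep $m=\mu$ even though the regression changes under $P_t$. We therefore never need to bound or differentiate $\mu_{P_t}-\mu$, and we need no rate for $w_{P_t}-w$.

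\section{Subgroup effects in an external target population}\label{sec:external}

Now let $R=1$ mark observations from the multi-source data and $R=0$ those from the external sample, and let $n$ count both. When $R=0$ only $X$ is recorded, and we code $(Y,S,A)$ as constants. Assumptions A1--A5 apply given $R=1$, and one more is needed.

\smallskip
\noindent\textit{A6. Exchangeability with the external population:} $Y^a\indep R\mid X$.

\smallskip
The estimand is $\psi=\E(Y^a\mid\widetilde X=\widetilde x,R=0)$, where the conditioning event has probability $1/\gamma>0$. Put
\[
g=\E(Y\mid A=a,X,R=1),\qquad e=\Pr(A=a\mid X,R=1),\qquad p=\Pr(R=1\mid X).
\]
Redefine $T=J\,I(R=0)$ and $D=J\,I(R=1,A=a)$, also inside $F$. With $\widehat g$, $\widehat e$ and $\widehat p$ fitted on an independent sample, the estimator and influence function of \citet{wang2024} are
\[
\widehat\psi=F\Big(\Pn,\widehat g,\frac{1-\widehat p}{\widehat p\,\widehat e}\Big),\qquad
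\Psi=\gamma\Big\{T(g-\psi)+D\,\frac{1-p}{pe}\,(Y-g)\Big\}.
\]
Their conditions are:
\begin{enumerate}
\item[(b1)] for some $\varepsilon>0$, both $\widehat e(X)$ and $\widehat p(X)$ lie in $[\varepsilon,1-\varepsilon]$ with probability one;
\item[(b2)] $\E(Y^2)<\infty$;
\item[(b3)] $\|\widehat g-g\|+\|\widehat e-e\|+\|\widehat p-p\|=o_p(1)$.
\end{enumerate}
Their Theorem 4 follows by a change of notation, which is given in Appendix~\ref{app:external}.

\begin{theorem}\label{thm:external}
Under A1--A6 and (b1)--(b3),
\[
\widehat\psi-\psi=\Pn\Psi+R_n'+o_p(n^{-1/2}),\qquad
|R_n'|\le\frac{2\gamma}{\varepsilon^2}\,\|\widehat g-g\|\big(\|\widehat e-e\|+\|\widehat p-p\|\big),
\]
and $\Psi$ is the efficient influence function. Consequently, if $R_n'=o_p(n^{-1/2})$, then $\sqrt n(\widehat\psi-\psi)\rightsquigarrow\mathcal N(0,P\Psi^2)$ and $\widehat\psi$ is non-parametrically efficient.
\end{theorem}

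\section{Discussion}

We have derived the expansion of the estimator and the efficiency bound, for both kinds of target population, from a single lemma. For $Q_n=\Pn$ that lemma is a trimmed form of the usual sample splitting argument. The saving over earlier proofs is that efficiency needs no further analysis: there is no decomposition of scores, no derivative of a nuisance function, and no second-order remainder to bound along a submodel. Keeping the estimator as a ratio also removes the separate lemma and cancellation that \citet{wang2024} use for the estimated normalizing constant.

One step needs care because (a2) does not bound the conditional variance of $Y$. The original proof bounds the $L_2$ error of the estimating function by a constant times the nuisance errors, and this can fail. For example, let the subgroup be everyone and let $X$ be uniform on $(0,1)$. Let $S$, $A$ and a sign $Z$ be fair coin flips, independent of each other and of $X$, and let $Y=Y^a=X^{-1/4}Z$. Take $\widehat\mu=\mu$, $\widehat\eta=\eta$ and $\widehat q=1/2+I(X\le 1/n)/4$. Then $\|\widehat q-q\|=n^{-1/2}/4$, whereas $\|D(\widehat w-w)(Y-\mu)\|=n^{-1/4}/2$. The theorem is unaffected, because only convergence to zero is needed, and the truncation in \eqref{eq:trunc} supplies it.

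As in the original statement, $n$ counts the observations on which the estimator is evaluated. With cross-fitting over a fixed number of equal folds, averaging the expansions gives the same conclusion for the whole sample. Subtracting the expansions for two treatments gives it for subgroup treatment effects.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We center the ratio as is usual for the effect on the treated \citep{chernozhukov2018}. The split of $\Delta$ below into imbalance and noise is familiar from weighting estimators \citep{hirshberg2021}, and the conditioning argument is that of \citet[Lemma 2]{kennedy2020}.

\begin{proof}
Drop the index $n$, and put
\[
\xi=D(Y-\mu),\qquad \Delta=(T-Dv)(m-\mu)+(v-w)\xi .
\]
Then $T(m-\phi)+Dv(Y-m)=\Phi/\kappa+\Delta$ pointwise, so
\begin{equation}\label{eq:exact}
F(Q,m,v)-\phi=\frac{Q\Phi+\kappa\,Q\Delta}{\kappa\,QT}.
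\end{equation}
Since $\E(\xi\mid X)=0$ and $P\{T(\mu-\phi)\}=0$, we have $P\Phi=0$ and $P\Delta=P\{(T-Dv)(m-\mu)\}$. For every $K>0$,
\begin{equation}\label{eq:trunc}
\|\Delta\|\le(1+C)\|m-\mu\|+K\|v-w\|+2C\,\|\xi\,I(|\xi|>K)\|.
\end{equation}
As $\xi\in L_2(P)$, letting $n\to\infty$ and then $K\to\infty$ shows that $\|\Delta\|=o_p(1)$. Conditionally on $(m,v)$, apply \eqref{eq:close} and Markov's inequality to $f=\Delta$. For every $\delta>0$ this gives
\[
\Pr\{|(Q-P)\Delta|>\delta|t|\}\le\E\min(1,\|\Delta\|^2/\delta^2)\to0 .
\]
The numerator in \eqref{eq:exact} is thus $Q\Phi+\kappa P\Delta+o_p(t)$. It is $o_p(1)$, because $|P\Delta|\le\|\Delta\|$ and \eqref{eq:close} gives $Q\Phi=O_p(t)$. The denominator is $1+O_p(t)$, again by \eqref{eq:close}, so dividing by it changes the numerator by only $o_p(t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:internal}}\label{app:internal}

\begin{proof}
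By (a1) and (a3), the constant $\|(\varepsilon-\eta)_+\|$ is at most $\|\widehat\eta-\eta\|=o_p(1)$, so it is zero. Hence $\eta\ge\varepsilon$, and both $w$ and $\widehat w$ lie in $[0,1/\varepsilon]$. By $Y^a\indep A\mid X$, A1 and (a2),
\[
\varepsilon\E\{(Y^a)^2\}\le\E\{\eta(X)(Y^a)^2\}=\E\{I(A=a)Y^2\}<\infty .
\]
So \eqref{eq:id} holds, and $\mu=\E(Y^a\mid X)$ and $\Phi$ belong to $L_2(P)$.

\medskip
\noindent\textit{The empirical measure.}
The variance of $\Pn f$ is at most $\|f\|^2/n$, which is \eqref{eq:close} with $t_n=n^{-1/2}$. The identity $\eta(w-\widehat w)=q-\eta\widehat w=(q-\widehat q)+\widehat w(\widehat\eta-\eta)$ gives
\begin{equation}\label{eq:weights}
\varepsilon\|\widehat w-w\|\le\|q-\eta\widehat w\|\le\varepsilon^{-1}\big(\|\widehat\eta-\eta\|+\|\widehat q-q\|\big)=o_p(1).
\end{equation}
Lemma~\ref{lem:main} therefore applies to $(\Pn,\widehat\mu,\widehat w)$. It yields the stated expansion with
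\[
R_n=\kappa P\{(T-D\widehat w)(\widehat\mu-\mu)\}=\kappa P\{J(q-\eta\widehat w)(\widehat\mu-\mu)\}.
\]
The bound on $R_n$ follows from the Cauchy--Schwarz inequality and \eqref{eq:weights}.

\medskip
\noindent\textit{The tilted laws.}
Rescaling $t$, we may assume that $|h|\le1$ and $|t|\le1/2$. Then $|(P_t-P)f|=|tP(hf)|\le|t|\,\|f\|$, which is \eqref{eq:close}. By Bayes' rule,
\[
w_{P_t}=\frac{\E\{(1+th)I(S=s)\mid X\}}{\E\{(1+th)I(A=a)\mid X\}}
\in\left[\frac{1-|t|}{1+|t|}\,w,\ \frac{1+|t|}{1-|t|}\,w\right],
\]
so $w_{P_t}\le3/\varepsilon$ and $\|w_{P_t}-w\|\to0$. Along any sequence $t\to0$, identity \eqref{eq:dr} and Lemma~\ref{lem:main} with $m=\mu$ now give
\[
\phi(P_t)-\phi=F(P_t,\mu,w_{P_t})-\phi=P_t\Phi+o(t)=t\,P(\Phi h)+o(t),
\]
where $o_p$ has become $o$ because nothing is random. This is \eqref{eq:pd}, so $\Phi$ is the efficient influence function.

\medskip
Finally, if $R_n=o_p(n^{-1/2})$, then $\widehat\phi-\phi=\Pn\Phi+o_p(n^{-1/2})$. So $\widehat\phi$ is efficient, and the central limit theorem gives its normal limit.
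\end{proof}

\section{Proof of Theorem~\ref{thm:external}}\label{app:external}

\begin{proof}
In Section~\ref{sec:internal} and Appendices~\ref{app:lemma} and~\ref{app:internal}, replace the events $\{S=s\}$ and $\{A=a\}$ by $\{R=0\}$ and $\{R=1,A=a\}$. The argument uses three facts about these events: $PT>0$; $Y=Y^a$ on the second event; and $Y^a$ is independent of their indicators given $X$. The first holds because $PT=1/\gamma$, and the second is A1. The third holds because A2, A4 and A6 give $Y^a\indep(R,S,A)\mid X$.

Under this replacement $(\mu,q,\eta,\kappa,\Phi)$ becomes $(g,1-p,pe,\gamma,\Psi)$, and we take $(\widehat\mu,\widehat q,\widehat\eta)=(\widehat g,1-\widehat p,\widehat p\,\widehat e)$. From (a1) the proof used only $0\le\widehat q\le1$ and the lower bound on $\widehat\eta$, which by (b1) is now $\varepsilon^2$. Condition (a2) is (b2), and (a3) follows from (b3) because
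\[
\|\widehat\eta-\eta\|+\|\widehat q-q\|\le2\big(\|\widehat e-e\|+\|\widehat p-p\|\big).
\]
The proof of Theorem~\ref{thm:internal} thus applies with $\varepsilon^2$ in place of $\varepsilon$, including its first step, which shows that $\eta>0$. The last display turns the bound on $R_n$ into the stated bound on $R_n'$.
\end{proof}

\end{document}
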